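# A short error analysis of mixed precision iterative refinement for low-rank approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Baboulin, Kaya, Mary, and Robeyns for mixed precision iterative refinement of low-rank matrix and tensor approximations. We keep their model: the kernels satisfy normwise relative error bounds, subtraction follows the standard floating-point model, and scalings are exact. Each inexact operation is replaced by a linear map close to the identity. The errors of two successive iterates are then related by one exact identity, from which the convergence rate and the attainable accuracy can be read off. The resulting bound holds in any norm and uniformly in the number of iterations, provided that the contraction factor is bounded away from one and the target tolerance is sufficiently small and at most the low precision tolerance.

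**Key words.** Low-rank approximations, iterative refinement, mixed precision algorithms, rounding error analysis.

**AMS subject classifications.** 65F55, 65G50, 15A69

## 1. Introduction.

A low-rank approximation (LRA) of a matrix or tensor $X$ can be computed quickly in low precision, but it is then accurate to only a few digits. Iterative refinement recovers the missing digits by approximating the residual in low precision, adding this correction to the current factors, and recompressing the sum.

Luan and Pan [6] proposed a refinement scheme of this kind for matrices, with the aim of achieving sublinear cost. Baboulin, Kaya, Mary, and Robeyns [1] developed a mixed precision algorithm for matrices and tensors and analyzed its rounding errors. Their main result [1, Theorem 2.1] assumes stable kernels and a contraction factor $\phi<1$. It bounds the relative error after $k$ iterations by $\phi^{k+1}+\xi$, up to higher order terms, where $\phi$ is of the order of the low accuracy and $\xi$ is of the order of the target accuracy. A related analysis for low-rank Lyapunov equations is given by Benner and Liu [2].

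The proof in [1], the only one we know of, follows the error through the loop. It bounds the errors in the residual, the correction, and the recompression. Each of these bounds involves the norm of an intermediate object, which is estimated in turn, and the three results are then combined [1, (2.5)–(2.18)].

In this paper we prove the theorem without estimating any intermediate object. Although the kernels are nonlinear, on the one input it actually receives each kernel agrees with a linear map close to the identity. An iteration is therefore a linear expression in $X$ and the current iterate, and it suffices to compute its two coefficients.

Both ingredients are classical. The linear map is the rank-one perturbation of Rigal and Gaches [8]; see also [5, Theorem 7.1]. Linear error recurrences with iteration-dependent perturbations are the usual tool for analyzing the refinement of linear systems, as in Moler [7] and Higham [4], [5, Chap. 12]; see Carson and Higham [3] for the case of three precisions. Our contribution is to observe that the first ingredient makes the second applicable to the algorithm of [1].

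We recall the algorithm and prove the theorem in section 2, and we conclude in section 3.

**1.1. Notations.** We fix an arbitrary norm on the space of real arrays with the dimensions of $X$. We assume $X\ne0$, the other case being trivial. Low-rank factors are identified with the array they represent. Calligraphic letters denote linear maps on this space, measured in the induced norm, and $\mathcal I$ is the identity.

The target tolerance is $\varepsilon$ and the low precision tolerance is $\varepsilon_\ell\ge\varepsilon$. The corresponding unit roundoffs are $u=\theta\varepsilon$ and $u_\ell=\theta_\ell\varepsilon_\ell$, with $0<\theta,\theta_\ell\le1$.

## 2. Iterative refinement for low-rank approximation.

The algorithm uses three kernels. LRA compresses a full array, DECOMPRESS expands low-rank factors into a full array, and RECOMPRESS reduces the rank of given factors.

**Algorithm 2.1** (from [1]).

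1. $F\leftarrow \mathrm{LRA}(X,\varepsilon_\ell)$, in precision $u_\ell$.
2. Repeat steps 3–6 at most $n_{\rm it}$ times.
3. $E\leftarrow X-\mathrm{DECOMPRESS}(F)$, in precision $u$.
4. $\alpha\leftarrow\|E\|$; stop if $\alpha\le\varepsilon\|X\|$.
5. $F_E\leftarrow\alpha\,\mathrm{LRA}(\alpha^{-1}E,\varepsilon_\ell)$, with LRA in precision $u_\ell$.
6. $F\leftarrow\mathrm{RECOMPRESS}(F+F_E,\varepsilon)$, in precision $u$.

We write $\widehat F_k$ for the computed factors after $k\ge0$ completed iterations, and $\eta_k=\|X-\widehat F_k\|/\|X\|$.

**2.1. Error analysis.** We use the error model of [1]. On input $Y$, each kernel returns $\widehat Y$ with

$$\|\widehat Y-Y\|\le\delta\|Y\|,\tag{2.1}$$

where, for LRA, DECOMPRESS, and RECOMPRESS respectively, $\delta$ is

$$\delta_L=(1+b_1\theta_\ell)\varepsilon_\ell,\qquad \delta_D=b_2\theta\varepsilon,\qquad \delta_R=(1+b_3\theta)\varepsilon,\tag{2.2}$$

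for fixed constants $b_1,b_2,b_3\ge0$. The scalings are treated as exact, so step 5 as a whole satisfies (2.1) with $\delta=\delta_L$. The sum $F+F_E$ is formed exactly by concatenating factors.

The subtraction in step 3 follows the standard model [5, sect. 2.2]: each entry has relative error at most $u$. It therefore satisfies (2.1) with $Y$ the exact difference and $\delta=\delta_S:=\kappa u$. Here $\kappa$ is the largest norm of a map that multiplies each entry by a number in $[-1,1]$. It depends only on the chosen norm and the dimensions, and equals $1$ for the Frobenius norm.

**Lemma 2.1** (Rigal and Gaches [8]). *If (2.1) holds, there is a linear map $\mathcal T$ with $\mathcal TY=\widehat Y$ and $\|\mathcal T-\mathcal I\|\le\delta$.*

*Proof.* If $Y=0$, take $\mathcal T=\mathcal I$. Otherwise take $\mathcal TZ=Z+f(Z)(\widehat Y-Y)$, where $f$ is a linear form with $f(Y)=1$ and $|f(Z)|\le\|Z\|/\|Y\|$ for all $Z$. For the Frobenius norm, $f(Z)=\langle Y,Z\rangle/\|Y\|^2$; in general, $f$ exists by norm duality. ∎

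The next result is [1, Theorem 2.1], with the meaning of the remainder term made precise.

**Theorem 2.2.** *Apply Algorithm 2.1 under the above model, and let*

$$\phi=(1+b_1\theta_\ell)\varepsilon_\ell+(b_2+1)\theta\varepsilon,\qquad \xi=\big(1+(b_2+b_3+2)\theta\big)\varepsilon .$$

*If $\phi\le\phi_*<1$ and $\varepsilon$ is sufficiently small, then after $k$ iterations*

$$\|X-\widehat F_k\|\le\big(\phi^{k+1}+\xi+O(\varepsilon_\ell\varepsilon)\big)\|X\|.\tag{2.3}$$

*The bound remains true with $\phi$ and $\xi$ replaced by the smaller numbers $\delta_L$ and $\delta_D+\delta_R=\xi-2u$. The threshold on $\varepsilon$ and the implied constant depend only on $b_1,b_2,b_3,\kappa,\phi_*$.*

*Proof.* Consider the iteration that takes $\widehat F_k$ to $\widehat F_{k+1}$. Let $\mathcal D,\mathcal S,\mathcal L,\mathcal R$ be the maps that Lemma 2.1 gives for its decompression, subtraction, low-rank approximation, and recompression. The iteration reads

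$$\widehat F_{k+1}=\mathcal R\big(\widehat F_k+\mathcal L\mathcal S(X-\mathcal D\widehat F_k)\big),\tag{2.4}$$

or equivalently, by linearity,

$$X-\widehat F_{k+1}=\underbrace{\mathcal R(\mathcal I-\mathcal L\mathcal S\mathcal D)}_{\mathcal M}\,(X-\widehat F_k)+\underbrace{\big(\mathcal I-\mathcal R+\mathcal R\mathcal L\mathcal S(\mathcal D-\mathcal I)\big)}_{\mathcal N}\,X.\tag{2.5}$$

The maps $\mathcal D,\mathcal S,\mathcal R$ are $\mathcal I+O(\varepsilon)$, and $\mathcal L=\mathcal I+O(\varepsilon_\ell)$. Hence

$$\mathcal M=\mathcal I-\mathcal L+O(\varepsilon),\qquad \mathcal N=(\mathcal I-\mathcal R)+(\mathcal D-\mathcal I)+O(\varepsilon_\ell\varepsilon).$$

Taking norms in (2.5) gives, for a constant $c\ge 0$ independent of $k$,

$$\eta_{k+1}\le\mu\eta_k+\nu,\qquad \mu=\delta_L+c\varepsilon,\quad \nu=\delta_D+\delta_R+c\varepsilon_\ell\varepsilon.\tag{2.6}$$

For $\varepsilon$ small enough, $\mu\le(1+\phi_*)/2<1$, so that

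$$\beta:=\frac{\nu+(\mu-\delta_L)\delta_L}{1-\mu}=\delta_D+\delta_R+O(\varepsilon_\ell\varepsilon).$$

The bound $\eta_k\le\delta_L^{k+1}+\beta$ now follows by induction. It holds for $k=0$ by (2.1), and

$$\mu(\delta_L^{k+1}+\beta)+\nu\le\delta_L^{k+2}+(\mu-\delta_L)\delta_L+\mu\beta+\nu=\delta_L^{k+2}+\beta.\qquad∎$$

The four maps depend on the data and change at every iteration. This is harmless, because the proof uses only their distances to $\mathcal I$.

If the high precision steps are exact, (2.4) becomes $\widehat F_{k+1}=\widehat F_k+\mathcal L(X-\widehat F_k)$. This is classical iterative refinement for the linear system $\mathcal IF=X$, with $\mathcal L$ as the approximate inverse. That system has condition number one, which explains why no condition number appears in the theorem, a feature noted in [1].

**2.2. Comments on the assumptions.** The following observations are not needed for the proof above.

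*Size of the parameters.* The assumptions on $\phi$ and on the size of $\varepsilon$ serve only to make the remainder uniform in $k$. If the implied constant may depend on $k$, unrolling (2.6) gives (2.3) for all $\varepsilon\le\varepsilon_\ell\le1$.

The remainder can also be made explicit. By submultiplicativity, (2.5) gives $\eta_{k+1}\le\mu\eta_k+\nu$ with

$$\mu=(1+\delta_R)\big((1+\delta_L)(1+\delta_S)(1+\delta_D)-1\big),\qquad \nu=\delta_R+(1+\delta_R)(1+\delta_L)(1+\delta_S)\delta_D .$$

Whenever this $\mu$ is less than one, the same induction gives $\eta_k\le\delta_L^{k+1}+\beta$, with $\beta$ defined from these values and no neglected terms.

*The subtraction.* In [1, (2.5)], the standard model is used through the bound $u(\|X\|+\|\widehat F_k\|)$ on the subtraction error. Our argument also works from that bound alone. Split the error into two parts, of norms at most $u\|X\|$ and $u\|\widehat F_k\|$. Lemma 2.1 then writes the computed residual as $\mathcal SX-\mathcal D\widehat F_k$, with $\|\mathcal S-\mathcal I\|\le u$ and $\|\mathcal D-\mathcal I\|\le(b_2+1)u$. The coefficients in (2.5) become

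$$\mathcal M=\mathcal R(\mathcal I-\mathcal L\mathcal D),\qquad \mathcal N=\mathcal I-\mathcal R+\mathcal R\mathcal L(\mathcal D-\mathcal S).$$

Their norms are at most $\phi+O(\varepsilon_\ell\varepsilon)$ and $\xi+O(\varepsilon_\ell\varepsilon)$, and the same induction yields (2.3). This accounts for the extra $2u$ in $\xi$.

## 3. Conclusion.

Writing each inexact operation as a linear perturbation of the identity reduces the error analysis of Algorithm 2.1 to the identity (2.5) and a one-line induction. This recovers the theorem of [1] in any norm, with slightly smaller constants and a remainder that is uniform in the number of iterations. As in [1], the result is conditional on the kernel bounds (2.1)–(2.2). Establishing those bounds for specific tensor kernels is a separate question that we have not addressed.
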